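# On Optimal Local Averaging with Nonnegative Weights under Arbitrary Sparse Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local linear smoothers remove first-order bias by allowing negative weights, and they become unstable where the design is sparse. We show that negative weights are unnecessary, in any dimension $d$. We study a kernel average over a ball whose centre and radius are chosen from the design points. Its conditional variance never exceeds the largest error variance, and Delaunay interpolation is a limiting case.

Suppose that the design distribution has a finite moment of order greater than four, the error variance is bounded, and the regression function has finite Hölder norm of order $s\le2$. No design density is assumed. With a tuning parameter matched to $s$, mean squared error averaged over the design distribution has the minimax order $n^{-2s/(2s+d)}$. For $s=2$ we obtain its exact asymptotic value, which is the classical local linear formula applied to the absolutely continuous part of the design. For bounded designs and constant error variance, no average with nonnegative, design-determined weights has a smaller worst-case constant. For bounded designs, a variant keeps the rate at $s=2$ and is consistent for every square-integrable response.

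*Keywords:* Delaunay Triangulation; Distribution-Free Rates; Kernel Methods; Local Averaging; Nonparametric Regression; Probability Weights; Sparse Design.

## 1. INTRODUCTION

The appeal of local linear regression is that its bias is of second order whatever the slope of the design density (Fan 1993, Ruppert and Wand 1994). This is achieved by weights that may be negative and arbitrarily large. With a compactly supported kernel the unconditional variance is typically infinite (Seifert and Gasser 1996).

Hall, Seifert and Turlach (2001) treated this difficulty for bivariate designs by filling gaps with pseudo data, computed from the Delaunay triangulation. They proved that the conditional variance is then at most a constant multiple of the error variance. They also stated that the classical mean-square expansions hold unconditionally, under the usual regularity conditions on the design density. Those conditions, however, exclude the designs in which sparseness persists as the sample grows. Examples are densities with zeros or unbounded support, and designs with mass on curves or clusters.

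The most stable smoothers are *local averages*, whose weights depend only on the design, are nonnegative and sum to one. They stay within the range of the data, turn indicator responses into proper distribution functions, and preserve convexity of a locally weighted loss. Stone (1977) showed that such weights can be consistent under every design.

Their distribution-free rate theory, however, stops at one derivative. Kernel and partitioning averages attain $n^{-2s/(2s+d)}$ for $s\le1$ under any bounded design (Györfi, Kohler, Krzyżak and Walk 2002, Chapters 4–5), and kernel averages do so under moment conditions (Kohler, Krzyżak and Walk 2009). Results for $s>1$ use a regular design density. For instance, Ayano (2012) treats nearest neighbours for $s\le3/2$ and uniform design, and Samworth (2012) assumes smooth densities. Truncated least squares attains the optimal rate for larger $s$ under any bounded design (Kohler 2000; Györfi et al. 2002, Chapter 19), but it is not a local average. There thus appears to be a choice between stability and second-order accuracy.

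We show that no such choice is needed. Let the design have a finite moment of order greater than four, and let the error variance be bounded. A simple local average then attains the minimax rate of Stone (1982) for each $s\le2$, with error averaged over the design distribution. At $s=2$ its risk obeys the classical asymptotic formula, with no further condition on the design. To our knowledge the rate was not previously known for any local average when $s>1$ and the design is arbitrary. We also show, for bounded designs and constant error variance, that the worst-case constant cannot be improved by any local average.

Estimators of the kind we use have a history. Mammen and Marron (1997) shifted a kernel so that its centre of mass falls at the estimation point, and Hall and Presnell (1999) tilted the weights for the same purpose. Weights minimising a risk bound were studied by Sacks and Ylvisaker (1978) and Imbens and Wager (2019), among others. Gupta, Gray and Olshen (2006) and Abadie and L'Hour (2021) optimised nonnegative weights for approximate linear reproduction. The variational property of Delaunay triangulations used below is due to Rajan (1994). Our contribution is the distribution-free theory.

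That theory rests on a geometric count. A point at which no good nonnegative weights exist lies well inside a ball that contains few data. There may be very many such balls, of very different sizes, but we show that few are needed to cover all such points. The device is Minty's (1962) parametrisation of a convex function by the sum of a point and its slope. It is closely related to Dudley's (1974) approximation of convex bodies and to the cap coverings of Bárány and Larman (1988).

Section 2 defines the estimators and states the counting theorem. Section 3 gives their statistical properties, and proofs are in the appendices. We report no numerical study.

## 2. METHODOLOGY

### 2.1. Model and Local Averages

Let $(X,Y),(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$. Write $P$ for the law of $X$, $g(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$. A *local average* is an estimator $\bar g(x)=\sum_iw_iY_i$, where $w$ is a probability vector depending measurably on $x,X_1,\ldots,X_n$. Its risk is
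$$\mathcal R_n(\bar g)=E\{\bar g(X)-g(X)\}^2 .$$

For $0<s\le1$, let $\mathcal H(s,L)$ consist of the functions on $\mathbb R^d$ with $|g|\le L$ and $|g(x)-g(y)|\le L|x-y|^s$. For $1<s\le2$ we require instead $|g|\le L$, $|\nabla g|\le L$ and $|\nabla g(x)-\nabla g(y)|\le L|x-y|^{s-1}$.

Given $x$ and a probability vector $w$, put
$$m(w)=\sum_iw_i(X_i-x),\qquad S(w)=\sum_iw_i|X_i-x|^2,\qquad \|w\|^2=\sum_iw_i^2 .$$
The first two quantities control conditional bias, through Taylor's formula. The third controls conditional variance.

### 2.2. Weighting Rules

Fix $\rho>0$ and $\lambda>0$, and define
$$B(w)=S(w)+2\rho|m(w)|,\qquad T(w)^2=B(w)^2+\lambda^2\|w\|^2. \tag{2.1}$$

**Rule 1: Recentred ball.** Let $\hat w$ minimise $T$ over probability vectors, and put
$$\hat g(x)=\sum_i\hat w_iY_i,\qquad t(x)=T(\hat w).$$
Since $T^2$ is strictly convex, $\hat w$ is unique and depends continuously on $x$ and the design. The conditional variance of $\hat g(x)$ is at most $\max_i\sigma^2(X_i)$, for every design and every $x$.

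The geometry of the rule comes from the identity
$$B(w)=\max_{|c-x|\le\rho}\ \sum_iw_i\big(|X_i-c|^2-|x-c|^2\big). \tag{2.2}$$
If $x$ is not a design point, the first-order conditions give $\hat w_i\propto(r^2-|X_i-c|^2)_+$ for some $r$ and some maximiser $c$ in (2.2). So $\hat g$ is a Nadaraya–Watson estimator with an Epanechnikov kernel whose centre has been moved to $c$. Whenever $|c-x|<\rho$ we have $m(\hat w)=0$, and linear functions are reproduced exactly.

Suppose next that $x$ lies in a Delaunay simplex whose circumsphere passes through no other design point and has centre $c$ with $|c-x|<\rho$. Then
$$B(w)\ge\sum_iw_i\big(|X_i-c|^2-|x-c|^2\big)+2(\rho-|c-x|)\,|m(w)| ,$$
so the barycentric coordinates of $x$ uniquely minimise $B$. Hence $\hat g(x)$ tends to the Delaunay interpolant as $\lambda\to0$. In this sense Rule 1 carries out the interpolation and smoothing steps of Hall, Seifert and Turlach (2001) together.

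**Rule 2: Balanced weights.** This variant prevents any one observation from being used too heavily. Put $X_0=x$. For $0\le j\le n$, let $T_j$ be the criterion (2.1) for estimating at $X_j$ from the other $n$ points. Consider matrices $W=(W_{ji})_{0\le j,i\le n}$ that have zero diagonal, probability vectors $W_{j\cdot}$ as rows, and *all column sums at most 6*. Equal off-diagonal entries satisfy these constraints. Let $W$ be the unique such matrix minimising $\sum_jT_j(W_{j\cdot})^2$, and put
$$\tilde g(x)=\sum_{i=1}^nW_{0i}Y_i .$$
This too is a local average.

### 2.3. Counting the Sparse Points

Large values of $t(x)$ mark the places where the design is too sparse, or too one-sided, for accurate averaging. The next result says that only a few points of any design lie in such places. We write $A^r$ for the closed $r$-neighbourhood of a set $A$.

**Theorem 2.1.** *Let $x_1,\ldots,x_N\in\mathbb R^d$, $N\ge2$, be arbitrary and not necessarily distinct. Let $t_j$ be the value of $t(x_j)$ computed from the other $N-1$ points. For every bounded set $A$ and every $\tau>0$,*
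$$\#\{j:x_j\in A,\ t_j\ge\tau\}\le(4d)^{d/2}\Big(1+\frac{4\lambda^2}{\tau^2}\Big)\tau^{-d/2}\operatorname{vol}\big(A^{\rho+\sqrt\tau}\big). \tag{2.3}$$
*If $A$ is compact and has Lebesgue measure zero, the volume in (2.3) may be replaced by a quantity $\eta(\tau)$ that depends only on $\tau,d,\rho,A$ and tends to zero as $\tau\to0$.*

The bound does not involve $N$. For small $\tau$ it has the order of the number of tiles of width $\sqrt\tau$, multiplied by the number of observations needed to bring $\lambda\|w\|$ down to $\tau$. At this order, requiring nonnegative weights costs nothing.

## 3. THEORETICAL PROPERTIES

Our first result assumes only a moment of the design distribution.

**Theorem 3.1.** *Let $0<s\le2$ and $g\in\mathcal H(s,L)$. Suppose that $\sigma^2(x)\le\sigma^2$ for all $x$, and that $E|X|^p\le M$ for some $p>4$. Choose $\lambda$ so that $c_0^{-1}\le\lambda n^{(2-s)/(2s+d)}\le c_0$. Then for every $n\ge1$,*
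$$\mathcal R_n(\hat g)\le C(L^2+\sigma^2)\,n^{-2s/(2s+d)}, \tag{3.1}$$
*where $C$ depends only on $d,p,M,\rho$ and $c_0$.*

No estimator has a better worst-case rate, even for uniform design (Stone 1982).

If $Y$ is bounded, $s$ need not be known. Hold-out selection among $J$ bounded estimators has risk at most twice that of the best, plus $O\{(1+\log J)/n\}$ (Györfi et al. 2002, Theorem 7.1). Applying this to $\lambda=2^{-k}$, $0\le k\le1+2\log_2n$, gives the rate in (3.1) for all $s\le2$ at once.

The weights do not depend on the responses, so they also estimate the conditional distribution function $F(y\mid x)$. The estimate $\hat F(y\mid x)=\sum_i\hat w_iI(Y_i\le y)$ is itself a distribution function.

**Corollary 3.1.** *Let $P$ and $\lambda$ be as in Theorem 3.1, and suppose that $F(y\mid\cdot)\in\mathcal H(s,L)$ for every $y$. Then*
$$E\sup_y|\hat F(y\mid X)-F(y\mid X)|^2\le C(L^2+1)\,n^{-2s/(2s+d)} .$$

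We turn to exact asymptotics. Let $f$ be the density of the absolutely continuous part of $P$, which may vanish identically. Let $\omega$ be the volume of the unit ball, and put
$$\kappa=\Big\{\frac{(d+2)(d+4)\lambda^2}{2d\omega}\Big\}^{4/(d+4)} .$$
For $g\in\mathcal H(2,L)$ the Laplacian $\Delta g$ exists almost everywhere, by Rademacher's theorem.

**Theorem 3.2.** *Fix $\lambda,\rho>0$. Suppose that $g\in\mathcal H(2,L)$ for some $L$, that $\sigma^2(\cdot)$ is bounded, and that $E|X|^p<\infty$ for some $p>4$. Then*
$$\lim_{n\to\infty}n^{4/(d+4)}\mathcal R_n(\hat g)=\frac{\kappa}{(d+4)^2}\int\Big\{\frac{(\Delta g)^2}{4}+\frac{4d\,\sigma^2(x)}{\lambda^2}\Big\}f^{d/(d+4)}\,dx. \tag{3.2}$$

The right side is obtained by formally integrating the conditional expansion of Ruppert and Wand (1994), for local linear regression with the Epanechnikov kernel and local bandwidth
$$R_n(x)=\kappa^{1/4}\{nf(x)\}^{-1/(d+4)}. \tag{3.3}$$
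Here it is the limit of the true, unconditional risk. Boundaries, zeros and discontinuities of $f$ add no further term, and neither does the singular part of $P$. The form of the answer parallels Zador's theorem on quantisation (see Graf and Luschgy 2000).

The moment condition cannot be relaxed to $p=4$. A density with tails proportional to $|x|^{-d-4}(\log|x|)^{-(d+4)/d}$ has a finite fourth moment, but $\int f^{d/(d+4)}=\infty$. For constant positive error variance, (C.3) below and Fatou's lemma then give $n^{4/(d+4)}\mathcal R_n(\hat g)\to\infty$.

The next theorem shows that Rule 1 has the best possible worst-case constant among local averages.

**Theorem 3.3.** *Suppose that $|X|\le a$ and $\sigma^2(x)\equiv\sigma^2>0$. Given $L>0$, take $\lambda=2\sigma/L$ and put*
$$\mathcal R^*=\frac{d\kappa L^2}{4(d+4)}\int f^{d/(d+4)}\,dx .$$

*(i) If $\nabla g$ is Lipschitz with constant $L$, then $\lim n^{4/(d+4)}\mathcal R_n(\hat g)\le\mathcal R^*$.*

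*(ii) For $G>0$, let $\mathcal G$ consist of the $2d$ quadratics $\frac12L|x|^2\pm Gx^{(k)}$, where $x^{(k)}$ is the $k$th coordinate. Every sequence of local averages satisfies*
$$\liminf_{n\to\infty}n^{4/(d+4)}\max_{g\in\mathcal G}\mathcal R_n(\bar g)\ge\frac{\mathcal R^*}{1+dL^2a^2/G^2}.$$

The two bounds meet as $G\to\infty$. Part (ii) also shows that the restriction $s\le2$ is unavoidable: unless $P$ is singular, no local average improves on the rate $n^{-4/(d+4)}$ even over quadratics. The optimality of the constant is asserted among local averages only.

Finally, Rule 2 combines the second-order rate with consistency in the absence of any smoothness.

**Theorem 3.4.** *Fix $\lambda,\rho>0$ and suppose that $|X|\le a$. If $EY^2<\infty$, then $\mathcal R_n(\tilde g)\to0$. If also $\sigma^2(x)\le\sigma^2$, then for every $L$ and every $g_0\in\mathcal H(2,L)$,*
$$\mathcal R_n(\tilde g)\le C\Big\{\int(g-g_0)^2\,dP+(L^2+\sigma^2)\,n^{-4/(d+4)}\Big\},$$
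*where $C$ depends only on $d,a,\lambda$ and $\rho$.*

## Appendix A: Proof of Theorem 2.1

Call $q(y)=b-|y-c|^2$ a *cap* with centre $c$. Design points are always counted with multiplicity. Put $C_d=(4d)^{d/2}$.

**Lemma A.1.** *Let $\mathcal Q$ be a finite family of caps such that each set $\{q\ge\tau/2\}$, $q\in\mathcal Q$, contains at most $k$ design points. Let $J$ be a set of indices with $\max_{q\in\mathcal Q}q(x_j)\ge\tau$ for $j\in J$. Choose a cap $q^{(j)}$ attaining this maximum, with centre $c^{(j)}$, and put $z_j=(x_j+c^{(j)})/2$. If $z_j\in Z$ for all $j\in J$, then*
$$\#J\le C_d\,k\,\tau^{-d/2}\operatorname{vol}(Z^{\sqrt\tau}).$$

*Proof.* Let $j,l\in J$. Since $q^{(j)}(x_j)\ge q^{(l)}(x_j)$,
$$
\begin{aligned}
q^{(l)}(x_l)-q^{(j)}(x_l)&\le q^{(l)}(x_l)-q^{(j)}(x_l)+q^{(j)}(x_j)-q^{(l)}(x_j)\\
&=2\,(c^{(l)}-c^{(j)})\cdot(x_l-x_j)\ \le\ 2|z_l-z_j|^2 ,
\end{aligned}
$$
where the last step uses $4u\cdot v\le|u+v|^2$.

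Tile $\mathbb R^d$ by cubes of diameter $\sqrt\tau/2$. If $z_j$ and $z_l$ lie in the same cube, then $q^{(j)}(x_l)\ge\tau/2$. So each cube contains $z_l$ for at most $k$ indices $l$. The cubes that meet $Z$ lie in $Z^{\sqrt\tau}$, and each has volume $\tau^{d/2}/C_d$. ∎

**Step 1: a sparse point lies inside a nearly empty ball.** Put $k=1+4\lambda^2/\tau^2$ and $J=\{j:x_j\in A,\ t_j\ge\tau\}$. Fix $j\in J$. The function
$$\sum_{i\ne j}w_i\big(|x_i-c|^2-|x_j-c|^2\big)+\lambda\|w\|$$
is convex in the probability vector $w$ and affine in $c$. By (2.2), its maximum over $|c-x_j|\le\rho$ is $B(w)+\lambda\|w\|\ge T(w)\ge\tau$. The minimax theorem provides $c_j$, with $|c_j-x_j|\le\rho$, at which the function is at least $\tau$ for every $w$. In terms of the cap
$$q_j(y)=\tau+|x_j-c_j|^2-|y-c_j|^2,$$
this says that $\sum_{i\neq j}w_iq_j(x_i)\le\lambda\|w\|$ for every $w$.

Suppose that $\nu\ge1$ indices $i\ne j$ have $q_j(x_i)\ge\tau/2$. Taking $w$ uniform on them gives $\tau/2\le\lambda\nu^{-1/2}$. Hence $\{q_j\ge\tau/2\}$ contains at most $k$ design points.

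**Step 2: the general bound.** Apply Lemma A.1 to $\{q_j:j\in J\}$, noting that $q_j(x_j)=\tau$. If $q_l(y)\ge\tau$, then $|y-c_l|\le|x_l-c_l|\le\rho$. So we may take $Z=A^\rho$, which proves (2.3).

**Step 3: null sets.** Let $A$ be compact and null. Fix $0<r<\rho$ and $0<\epsilon<r/4$. Split $J$ into $J_1$, where $|c_j-x_j|\le r$, and its complement $J_2$. The argument of Step 2, applied to $\{q_j:j\in J_1\}$, gives
$$\#J_1\le C_d\,k\,\tau^{-d/2}\operatorname{vol}(A^{r+\sqrt\tau}). \tag{A.1}$$

For $j\in J_2$ we shrink the balls to a common radius. Put
$$\theta_j=r/|c_j-x_j|\in[r/\rho,1),\qquad c_j'=x_j+\theta_j(c_j-x_j),\qquad \tau'=\tau r/\rho,$$
and let $q_j'(y)=\tau'+r^2-|y-c_j'|^2$. With $v=y-x_j$,
$$q_j'(y)-\tau'=2\theta_j(c_j-x_j)\cdot v-|v|^2\le\theta_j\{q_j(y)-\tau\}.$$
Therefore $\{q_j'\ge\tau'/2\}\subseteq\{q_j\ge\tau/2\}$, and the former set also contains at most $k$ design points.

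Let $\delta(y)$ be the distance from $y$ to $\{c_j':j\in J_2\}$. Then $\delta(x_j)\le r$ for $j\in J_2$. Among the caps $q'_l$, one with a nearest centre is largest at any given point.

Cover $A$ by $N_\epsilon$ sets of diameter at most $\epsilon$. If one of them contains a point with $\delta\le r-\epsilon$, it lies entirely in some $\{q_l'\ge\tau'\}$. So at most $kN_\epsilon$ indices $j\in J_2$ have $\delta(x_j)\le r-\epsilon$.

For each remaining index, let $z_j$ be the midpoint of $x_j$ and a nearest centre. That centre is also nearest to $z_j$, so $(r-\epsilon)/2<\delta(z_j)\le r/2$. If $\sqrt{\tau'}\le\epsilon/2$, the $\sqrt{\tau'}$-neighbourhood of these midpoints lies in the shell
$$\{r/2-\epsilon<\delta\le r/2+\epsilon\}.$$
Put $V(u)=\operatorname{vol}\{\delta\le u\}$. Each Dirichlet cell is star-shaped about its centre, so $V(u)/u^d$ is nonincreasing, an observation of Kneser (1951). The centres lie in $A^r$, so the shell has volume at most
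$$V(r/2+\epsilon)\Big\{1-\Big(\frac{r/2-\epsilon}{r/2+\epsilon}\Big)^d\Big\}\le\frac{4d\epsilon}{r}\operatorname{vol}(A^{2r}).$$
Apply Lemma A.1 at level $\tau'$ to these indices, and add the other two contributions. For all sufficiently small $\tau$,
$$\frac{\tau^{d/2}\,\#J}{k}\le C_d\operatorname{vol}(A^{r+\sqrt\tau})+N_\epsilon\tau^{d/2}+C_d\Big(\frac\rho r\Big)^{d/2}\frac{4d\epsilon}{r}\operatorname{vol}(A^{2r}).$$
The right side does not depend on the design or on $\lambda$. It tends to zero when we let $\tau\to0$, then $\epsilon\to0$, then $r\to0$. ∎

## Appendix B: Proofs of Theorem 3.1 and Corollary 3.1

Put $h=n^{-1/(2s+d)}$, so that $c_0^{-1}h^{2-s}\le\lambda\le c_0h^{2-s}$. Let
$$U=t(X)/h^2,\qquad U_*=\min(U,h^{-s}).$$
The points $X,X_1,\ldots,X_n$ are exchangeable. So $\Pr\{X\in A,\ t(X)\ge\tau\}$ is at most the right side of (2.3) divided by $n+1$.

Take $\tau=uh^2$ with $1\le u\le h^{-s}$. Then $\tau\le1$ and $1+4\lambda^2/\tau^2\le Ch^{-2s}u^{-2}$. Let $A$ be the ball of radius $a\ge1$ about the origin. Since $nh^{2s+d}=1$, Markov's inequality gives
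$$\Pr(U\ge u)\le Ca^du^{-2-d/2}+Ma^{-p}.$$
Choosing $a=u^{(2+d/2)/(d+p)}$, we obtain
$$\Pr(U_*\ge u)\le Cu^{-\gamma}\quad\text{for all }u\ge1,\qquad \gamma=\frac{(2+d/2)\,p}{d+p}. \tag{B.1}$$
Here $\gamma>2$ precisely because $p>4$. Thus $U_*^2$ has bounded mean and is uniformly integrable in $n$.

Let $b(x)=\sum_i\hat w_ig(X_i)-g(x)$ be the conditional bias. Taylor's formula and Jensen's inequality give
$$|b(x)|\le L\,S(\hat w)^{s/2}+L\,|m(\hat w)|\,I(s>1).$$
We also have $|b(x)|\le2L$, because the weights form a probability vector. Now $S(\hat w)\le t(x)$, $|m(\hat w)|\le t(x)/(2\rho)$ and $\|\hat w\|\le\min\{1,t(x)/\lambda\}$. Hence, at $x=X$,
$$b(X)^2\le CL^2\min\{1,t(X)^s\}\le CL^2h^{2s}(1+U_*^2),\qquad \|\hat w\|^2\le Ch^{2s}U_*^2. \tag{B.2}$$
The conditional mean squared error is
$$e(x)=b(x)^2+\sum_i\hat w_i^2\sigma^2(X_i),$$
and $\mathcal R_n(\hat g)=E\,e(X)$. So (3.1) follows from (B.1) and (B.2).

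For the corollary, the bias bound in (B.2) holds for all the functions $F(y\mid\cdot)$ simultaneously. Condition on $X$ and the design, and let $\xi_i$ be independent random signs. Symmetrisation, followed by Doob's inequality with the $Y_i$ arranged in increasing order, gives
$$E\sup_y\Big|\sum_i\hat w_i\{I(Y_i\le y)-F(y\mid X_i)\}\Big|^2\le4E\sup_y\Big|\sum_i\xi_i\hat w_iI(Y_i\le y)\Big|^2\le16\|\hat w\|^2 .$$
Now use (B.1) and (B.2) again. ∎

## Appendix C: Proofs of Theorems 3.2 and 3.3

Here $s=2$ and $h=n^{-1/(d+4)}$. The bounds leading to (B.2) give $e(X)\le Ch^4U_*^2$. So $h^{-4}e(X)$ is uniformly integrable, and it suffices to find its limit in probability. Let $\mathcal N$ be a Lebesgue-null Borel set that carries the singular part of $P$.

**Step 1: the singular part.** Fix $u>0$ and a compact set $A\subseteq\mathcal N$. The second part of Theorem 2.1 and exchangeability give
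$$\Pr(X\in A,\ U\ge u)\le C_u\,n^{-1}h^{-4-d}\,\eta(uh^2)=C_u\,\eta(uh^2)\to0 .$$
By inner regularity of $P$, it follows that $h^{-4}e(X)I(X\in\mathcal N)\to0$ in probability.

**Step 2: kernel sums.** For $P$-almost every $x\notin\mathcal N$ we have $0<f(x)<\infty$, and $\nabla g$ is differentiable at $x$. By Lebesgue's differentiation theorem we may also assume that two quantities are $o(r^d)$ as $r\to0$:

- the total variation of $P-f(x)\,dy$ on the ball $|y-x|\le r$;
- the $P$-integral of $|\sigma^2(y)-\sigma^2(x)|$ over that ball.

Fix such an $x$. Let $R=R_n(x)$ be as in (3.3), and put $u_i=(X_i-x)/R$ and $\beta=dR^2/(d+4)$. The kernel $K(u)=(d+2)(2\omega)^{-1}(1-|u|^2)_+$ satisfies
$$\int K=1,\qquad\int uu^TK=\frac{I}{d+4},\qquad\int K^2=\frac{2(d+2)}{(d+4)\,\omega}.$$
By the definition of $R$,
$$\bar w_i:=\frac{K(u_i)}{nf(x)R^d}=\frac{\beta}{\lambda^2}\big(R^2-|X_i-x|^2\big)_+ .$$
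Since $nR^d\to\infty$, Chebyshev's inequality gives the following limits in probability, for each continuous $\phi$:
$$\sum_i\bar w_i\phi(u_i)\to\int K\phi,\qquad\frac{\lambda^2\|\bar w\|^2}{R^4}\to\frac{4d}{(d+4)^2},\qquad\frac{\sum_i\bar w_i^2\sigma^2(X_i)}{\|\bar w\|^2}\to\sigma^2(x). \tag{C.1}$$
Moreover, the number of indices with $|u_i|\le2$ is $O_p(nR^d)$.

**Step 3: the optimal weights.** For a probability vector $w$, put
$$D(w)=\sum_iw_i\big(|X_i-x|^2-R^2\big)_++2\rho|m(w)|\ge0 .$$
Then $B(w)=R^2-\lambda^2\beta^{-1}\,w\cdot\bar w+D(w)$. Writing $B^2=(B-\beta)^2+2\beta B-\beta^2$, we obtain the exact identity
$$T(w)^2=\{B(w)-\beta\}^2+2\beta D(w)+\lambda^2\|w-\bar w\|^2+\Gamma, \tag{C.2}$$
where $\Gamma=2\beta R^2-\beta^2-\lambda^2\|\bar w\|^2$ does not depend on $w$. By (C.1), $\Gamma/R^4\to d/(d+4)$ in probability.

Let $w_i^\circ=\bar w_i(\alpha_0+\alpha\cdot u_i)$ be the local linear weights, determined by $\sum_iw_i^\circ=1$ and $m(w^\circ)=0$. By (C.1), $(\alpha_0,\alpha)\to(1,0)$ in probability. So $w^\circ$ is a probability vector with probability tending to one, and
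$$D(w^\circ)=0,\qquad B(w^\circ)=\beta+o_p(R^2),\qquad\|w^\circ-\bar w\|=o_p(R^2).$$
Therefore $T(\hat w)^2\le\Gamma+o_p(R^4)$. The first three terms in (C.2) are nonnegative, so
$$D(\hat w)=o_p(R^2),\qquad\|\hat w-\bar w\|=o_p(R^2).$$

**Step 4: bias and variance.** The last display has three consequences:
$$|m(\hat w)|=o_p(R^2),\qquad\sum_{|u_i|>2}\hat w_i|X_i-x|^2\le\tfrac43D(\hat w)=o_p(R^2),\qquad\sum_{|u_i|\le2}|\hat w_i-\bar w_i|=o_p(1).$$
The third uses the Cauchy–Schwarz inequality and the fact that $nR^{d+4}$ is constant.

Let $\zeta(y)=g(y)-g(x)-\nabla g(x)\cdot(y-x)$. Then $|\zeta(y)|\le\frac12L|y-x|^2$ everywhere, and $\zeta$ has a quadratic expansion at $x$. Hence
$$b(x)=\sum_i\bar w_i\zeta(X_i)+o_p(R^2)=\frac{R^2\,\Delta g(x)}{2(d+4)}+o_p(R^2).$$
Since $\sigma^2(\cdot)$ is bounded, replacing $\hat w$ by $\bar w$ changes the conditional variance by $o_p(R^4)$. Using (C.1), we conclude that in probability
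$$h^{-4}e(x)\to\frac{\kappa f(x)^{-4/(d+4)}}{(d+4)^2}\Big\{\frac{\Delta g(x)^2}{4}+\frac{4d\,\sigma^2(x)}{\lambda^2}\Big\}. \tag{C.3}$$
Steps 2–4 use no moment condition. Together with Step 1 and uniform integrability, (C.3) proves Theorem 3.2. ∎

**Proof of Theorem 3.3.** For (i), multiply $g$ by a smooth, compactly supported cut-off equal to one near the support of $P$. This does not affect the risk, and Theorem 3.2 then applies. Substitute $|\Delta g|\le dL$ and $\lambda=2\sigma/L$ in (3.2).

For (ii), let $w$ be the weights of any local average at $x$. Its conditional bias for $g(y)=\frac12L|y|^2+v\cdot y$ is $\frac12LS(w)+(Lx+v)\cdot m(w)$. Averaged over $\mathcal G$, the squared bias is
$$\Big\{\tfrac12LS(w)+Lx\cdot m(w)\Big\}^2+\frac{G^2}{d}|m(w)|^2\ \ge\ \frac{L^2S(w)^2/4}{1+dL^2a^2/G^2},$$
by the Cauchy–Schwarz inequality. The conditional variance is $\sigma^2\|w\|^2=\frac14L^2\lambda^2\|w\|^2$.

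The identity (C.2) remains valid when $\rho=0$. It shows that $S(w)^2+\lambda^2\|w\|^2\ge\max(\Gamma,0)$ for every $w$. At each $x$ considered in Step 2,
$$h^{-4}\Gamma\to\frac{d\kappa}{d+4}\,f(x)^{-4/(d+4)}$$
in probability. Fatou's lemma completes the proof. ∎

## Appendix D: Proof of Theorem 3.4

Consider first any $N\ge2$ points in the ball of radius $a$. Their values $t_j$ are bounded by a constant depending only on $a,\rho,\lambda$. So Theorem 2.1 gives $\#\{j:t_j\ge\tau\}\le C\tau^{-2-d/2}$ for all $\tau>0$. With $\tau_0=N^{-2/(d+4)}$,
$$\sum_jt_j^2\le N\tau_0^2+C\int_{\tau_0}^\infty\tau^{-1-d/2}\,d\tau\le CN^{d/(d+4)}. \tag{D.1}$$

Now take the $n+1$ points of Rule 2, and write $\Phi(W)=\sum_jT_j(W_{j\cdot})^2$. The matrix with equal off-diagonal entries satisfies the column constraints strictly. By Lagrange duality, the constrained minimum of $\Phi$ therefore equals
$$\sup_{\nu\ge0}\ \min_W\Big\{\Phi(W)+\sum_{j,i}W_{ji}\nu_i-6\sum_i\nu_i\Big\}, \tag{D.2}$$
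where $W$ now ranges over all row-stochastic matrices with zero diagonal.

Given $\nu$, order the points by decreasing $\nu_i$. Cut this list into consecutive blocks of sizes $2,4,8,\ldots$. The remainder forms a final block, unless it is a single point, in which case it joins the preceding block. Every block then has at least two points. The first has at most three, and each later block is at most three times as large as its predecessor.

Let row $j$ of $W$ be given by Rule 1, computed from the other points in the block of $j$. Summing (D.1) over the blocks gives $\Phi(W)\le Cn^{d/(d+4)}$. Each $\nu_i$ in a later block is at most the mean of $\nu$ over the preceding block. Hence
$$\sum_{j,i}W_{ji}\nu_i\le3\max_i\nu_i+3\sum_i\nu_i\le6\sum_i\nu_i .$$
It follows that (D.2) is at most $Cn^{d/(d+4)}$, for every configuration of the points.

The solution $W$ of Rule 2 is unique, so it is equivariant under permutations of the points. Take $X_0=X$. Exchangeability gives, for every measurable $\psi\ge0$,
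$$E\,T_0(W_{0\cdot})^2\le Cn^{-4/(d+4)},\qquad E\sum_iW_{0i}\psi(X_i)\le6\,E\psi(X). \tag{D.3}$$

Stone (1977, Theorem 1) proved that probability weights are mean-square consistent for every response with $EY^2<\infty$, provided that three conditions hold:

1. the second inequality in (D.3) holds with some constant;
2. for each $\epsilon>0$, the total weight at distance greater than $\epsilon$ from $X$ tends to zero in probability;
3. the largest weight tends to zero in probability.

The quantities in the last two conditions are at most $T_0/\epsilon^2$ and $T_0/\lambda$. So (D.3) proves consistency.

For the inequality, write
$$\tilde g(X)-g(X)=\sum_iW_{0i}\{Y_i-g(X_i)\}+\Big\{\sum_iW_{0i}g_0(X_i)-g_0(X)\Big\}+\sum_iW_{0i}(g-g_0)(X_i)-(g-g_0)(X).$$
The first term has conditional variance at most $\sigma^2T_0^2/\lambda^2$, and the second is at most $CLT_0$ in absolute value. By Jensen's inequality and (D.3), the third has mean square at most $6\int(g-g_0)^2dP$. The fourth has mean square $\int(g-g_0)^2dP$. The first bound in (D.3) now gives the result. ∎

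## References

Abadie, A. and L'Hour, J. (2021), "A Penalized Synthetic Control Estimator for Disaggregated Data," *Journal of the American Statistical Association*, 116, 1817–1834.

Ayano, T. (2012), "Rates of Convergence for the k-Nearest Neighbor Estimators with Smoother Regression Functions," *Journal of Statistical Planning and Inference*, 142, 2530–2536.

Bárány, I. and Larman, D.G. (1988), "Convex Bodies, Economic Cap Coverings, Random Polytopes," *Mathematika*, 35, 274–291.

Dudley, R.M. (1974), "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," *Journal of Approximation Theory*, 10, 227–236.

Fan, J. (1993), "Local Linear Regression Smoothers and their Minimax Efficiencies," *Annals of Statistics*, 21, 196–216.

Graf, S. and Luschgy, H. (2000), *Foundations of Quantization for Probability Distributions*, Springer, Berlin.

Gupta, M.R., Gray, R.M. and Olshen, R.A. (2006), "Nonparametric Supervised Learning by Linear Interpolation with Maximum Entropy," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 28, 766–781.

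Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002), *A Distribution-Free Theory of Nonparametric Regression*, Springer, New York.

Hall, P. and Presnell, B. (1999), "Intentionally Biased Bootstrap Methods," *Journal of the Royal Statistical Society, Series B*, 61, 143–158.

Hall, P., Seifert, B. and Turlach, B.A. (2001), "On Adaptation to Sparse Design in Bivariate Local Linear Regression," *Journal of the Korean Statistical Society*, 30, 231–246.

Imbens, G. and Wager, S. (2019), "Optimized Regression Discontinuity Designs," *Review of Economics and Statistics*, 101, 264–278.

Kneser, M. (1951), "Über den Rand von Parallelkörpern," *Mathematische Nachrichten*, 5, 241–251.

Kohler, M. (2000), "Inequalities for Uniform Deviations of Averages from Expectations with Applications to Nonparametric Regression," *Journal of Statistical Planning and Inference*, 89, 1–23.

Kohler, M., Krzyżak, A. and Walk, H. (2009), "Optimal Global Rates of Convergence for Nonparametric Regression with Unbounded Data," *Journal of Statistical Planning and Inference*, 139, 1286–1296.

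Mammen, E. and Marron, J.S. (1997), "Mass Recentred Kernel Smoothers," *Biometrika*, 84, 765–777.

Minty, G.J. (1962), "Monotone (Nonlinear) Operators in Hilbert Space," *Duke Mathematical Journal*, 29, 341–346.

Rajan, V.T. (1994), "Optimality of the Delaunay Triangulation in $\mathbb R^d$," *Discrete and Computational Geometry*, 12, 189–202.

Ruppert, D. and Wand, M.P. (1994), "Multivariate Locally Weighted Least Squares Regression," *Annals of Statistics*, 22, 1346–1370.

Sacks, J. and Ylvisaker, D. (1978), "Linear Estimation for Approximately Linear Models," *Annals of Statistics*, 6, 1122–1137.

Samworth, R.J. (2012), "Optimal Weighted Nearest Neighbour Classifiers," *Annals of Statistics*, 40, 2733–2763.

Seifert, B. and Gasser, T. (1996), "Finite Sample Variance of Local Polynomials: Analysis and Solutions," *Journal of the American Statistical Association*, 91, 267–275.

Stone, C.J. (1977), "Consistent Nonparametric Regression (with discussion)," *Annals of Statistics*, 5, 595–645.

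Stone, C.J. (1982), "Optimal Global Rates of Convergence for Nonparametric Regression," *Annals of Statistics*, 10, 1040–1053.
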